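# A 5/4 Barrier for the Number of Modules per Arc in Single-Source Directed Network Design with Bin-Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many modules per arc are needed in the Capacitated Network Design problem with Bin-Packing constraints, when the network is directed and all commodities share one origin. For identical modules and every fixed $W\ge2$, we prove that it is NP-hard to distinguish instances where $W$ modules per arc suffice from instances that need at least $5W/4$. The same gap holds for the relaxation that contains the whole Bin-Packing polyhedron of every arc. Hence this problem has no asymptotic approximation scheme unless P = NP. If the module capacity depends on the arc and every demand fits in every module, the best asymptotic ratio is exactly 2, again unless P = NP.

*Keywords:* Capacitated Network Design, Bin-Packing, Unsplittable Flow, Integrality Gap, Hardness of Approximation.

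## 1 Introduction

In an optical network, capacity is installed in modules, and each link can host only a limited number of them. A traffic demand follows one path and uses one module on each link of that path. Every link therefore poses a Bin-Packing problem, whose items are determined by the routing.

To be precise, let $G=(V,A)$ be a digraph and $K$ a set of commodities. Commodity $k$ has an origin $o_k$, a destination $d_k$ and a demand $D^k\in(0,1]$. Until Section 5, all modules have capacity 1. For $S\subseteq K$, let $BP(S)$ be the least number of modules into which the demands of $S$ can be packed. A *routing* chooses one path for each commodity, and $S_a$ denotes the set of commodities that use arc $a$. The least number of modules per arc for which the Capacitated Network Design (CND) problem is feasible is
$$W^*=\min_{\text{routings}}\ \max_{a\in A}BP(S_a).$$
We consider instances with a single origin. Reversing all arcs gives instances with a single destination, and we work with these.

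Benhamiche, Mahjoub, Perrot and Uchoa [2,3] strengthen the flow formulation of CND with facets of a Bin-Packing polyhedron attached to each arc. Two classical theories suggest that this approach should be asymptotically exact for a single destination.

First, when the capacities of the modules simply add up, Dinitz, Garg and Goemans [5] round any fractional routing with one extra module per arc. See [10] for recent progress on the version with costs. Second, Bin-Packing has an asymptotic approximation scheme [6], and even algorithms with polylogarithmic [9] and logarithmic [8] additive error. A constant additive error has recently been shown to be NP-hard [11], but this does not affect the asymptotic ratio. It is thus natural to expect an algorithm that uses $(1+\varepsilon)W^*+O_\varepsilon(1)$ modules per arc.

We show that no such algorithm exists unless P = NP. For every fixed $W\ge2$, it is NP-hard to distinguish $W^*\le W$ from $W^*\ge5W/4$ in acyclic networks with one destination, identical modules and demands in $[2/5,3/5]$. Without any complexity assumption, the same gap remains after all single-arc inequalities have been added to the relaxation (Theorem 4.4). To our knowledge, no asymptotic lower bound above 1 was known for this problem. When the module capacity may depend on the arc, but is at least the largest demand, we find the threshold $2W$ up to one module (Theorem 5.1).

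These results concern the number of modules per arc, and not the total cost when that number is unlimited. The networks are directed and very large compared with $W$. For identical modules, a simple rounding gives the ratio $3/2$, and we leave the exact constant between $5/4$ and $3/2$ open.

The closest hardness results that we know are due to Shepherd and Vetta [12]. They exploit an ordering of the demands at a single sink, but need demands that exceed the capacity of some arcs. Our use of prescribed paths that meet along the edges of a hypergraph follows the constructions for routing with congestion and many destinations, such as [4]. We also rely on results of Guruswami and Lee [7] and of Babai, Nisan and Szegedy [1].

Section 2 recalls the aggregated formulation and gives the upper bound. Section 3 constructs an auxiliary network. The main theorem is proved in Section 4, and Section 5 treats arc-dependent capacities.

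## 2 Aggregated formulation and Bin-Packing

Let $S(x)$ be the set with incidence vector $x$. The polyhedron studied in [2] is
$$Q=\operatorname{conv}\{(x,y)\in\{0,1\}^K\times\mathbb Z_+ : y\ge BP(S(x))\}.$$
The linear relaxation of the aggregated formulation is
$$x^k \text{ is a unit flow from } o_k \text{ to } d_k,\qquad \forall k\in K, \tag{1}$$
$$\big((x^k_a)_{k\in K},\,y_a\big)\in Q,\qquad \forall a\in A. \tag{2}$$
Let $W_Q$ be the least integer $W$ for which (1)–(2) has a solution with $y_a=W$ on every arc. Clearly $W_Q\le W^*$.

A module holds at most one demand larger than $1/2$ and at most two demands larger than $1/3$. So the following inequalities, all of which belong to families given in [2], are valid for $Q$:
$$\sum_kD^kx^k\le y,\qquad \sum_{k:\,D^k>1/2}x^k\le y,\qquad \sum_{k:\,D^k>1/3}x^k\le 2y. \tag{3}$$

**Theorem 2.1** (Dinitz, Garg and Goemans [5]) *Given unit flows $x^k$ with a common destination and weights $\omega_k>0$, one can find in polynomial time a routing such that $\sum_{k\in S_a}\omega_k\le\sum_k\omega_kx^k_a+\max_k\omega_k$ on every arc $a$.*

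Combining this theorem with the usual First Fit Decreasing argument gives an upper bound.

**Proposition 2.2** *For a single destination, every solution of (1) that satisfies (3) on each arc can be rounded in polynomial time to a routing with $BP(S_a)\le\frac32y_a+5$ for all $a\in A$.*

**Proof.** Split $K$ into classes $K_1,\dots,K_4$ with demands in $(\frac23,1]$, $(\frac12,\frac23]$, $(\frac13,\frac12]$ and $(0,\frac13]$. Apply Theorem 2.1 to each class, with unit weights for the first three and weights $D^k$ for $K_4$. Fix an arc $a$. The numbers $n_1,n_2,n_3$ of its commodities in the first three classes exceed their fractional values by at most 1. Its total demand $v$ from $K_4$ exceeds the fractional value by at most $1/3$.

Give each commodity of $K_1\cup K_2$ its own module, and pack $K_3$ in pairs. Then insert $K_4$ by First Fit in nonincreasing order. If no further module is opened, the last two inequalities of (3) give $n_1+n_2+\lceil n_3/2\rceil\le\frac32y_a+3$.

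Otherwise, let $D$ be the demand that opens the last module. Every earlier module opened by $K_4$ has load above $2/3$. Every module of $K_2$ has received from $K_4$ a load of at least $\max(D,\frac13-D)\ge\frac16$. Apart from the last module and one unpaired commodity of $K_3$, each module thus accounts for at least $2/3$ in the sum $\frac23n_1+\frac12n_2+\frac13n_3+v$. This sum is at most $y_a+\frac{11}6$. So at most $\frac32(y_a+\frac{11}6)+2$ modules are used. □

Taking the least integer $W$ for which (1) and (3) are feasible with $y\equiv W$, we obtain a routing with at most $\frac32W_Q+5$ modules per arc.

## 3 Filter networks

From now on, fix an integer $W\ge2$ and put
$$r=4W-2,\quad \Gamma=4Wr,\quad \lambda=16\Gamma,\quad \rho=1/\lambda,\quad q=r\lambda,\quad \Lambda=\lambda^{q-1}.$$
These constants depend only on $W$. We write $[L]=\{1,\dots,L\}$.

Let $H=(N,E)$ be a hypergraph whose edges are $r$-tuples of vertices, with repetitions allowed and $E\neq\emptyset$. Call $H$ *balanced* if $N$ has a 2-coloring in which each color occurs at most $2W$ times in every edge. Call $H$ *dense* if every set of at least $\rho|N|$ vertices contains all the vertices of some edge. The hypergraph with one vertex $v$ and the single edge $(v,\dots,v)$ is dense.

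**Theorem 3.1** (Guruswami and Lee [7]) *For every integer $\kappa\ge2$ and every $\varepsilon>0$, it is NP-hard to distinguish the following two cases for a $2\kappa$-uniform hypergraph: some 2-coloring uses each color at least $\kappa-1$ times in every edge; or no independent set contains an $\varepsilon$ fraction of the vertices.*

With $\kappa=2W-1$ and $\varepsilon=\rho$, it follows that distinguishing balanced from dense hypergraphs is NP-hard.

Consider a box $X=[L_1]\times\dots\times[L_q]$. A *line of direction $i$* is obtained by fixing all coordinates except the $i$th. A *cylinder intersection* is a set $Z_1\cap\dots\cap Z_q$, where each $Z_i$ is a union of lines of direction $i$. The next statement is a form of the generalized inner product bound of [1].

**Proposition 3.2** *Let $p\ge q^2$ be a prime, let $n=2^{q+3}$, and suppose that $p^n$ divides every $L_i$. There is an explicit map $g:X\to\mathbb F_p$ that takes all $p$ values on every cylinder intersection with at least $|X|/p^2$ points.*

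**Proof.** Choose maps $\pi_i:[L_i]\to\mathbb F_p^n$ whose fibers all have the same size, and set $g(z)=\sum_{l=1}^n\prod_{i=1}^q\pi_i(z_i)_l$. Let $Z$ be a cylinder intersection and $\chi$ a nontrivial additive character of $\mathbb F_p$. Applying Cauchy–Schwarz once in each coordinate removes the indicators of $Z_1,\dots,Z_q$ and gives
$$\big|\mathbb E_z\,\mathbf 1_Z(z)\chi(g(z))\big|^{2^q}\le\mathbb E\,\chi\Big(\sum_l\prod_i\delta_{il}\Big),$$
where the $\delta_{il}$ are independent and uniform in $\mathbb F_p$. The right side equals $\Pr[\delta_{11}\cdots\delta_{q-1,1}=0]^n\le(q/p)^n\le p^{-n/2}$. Hence $|\mathbb E_z\mathbf 1_Z(z)\chi(g(z))|\le p^{-4}$. If $|Z|\ge|X|/p^2$, Fourier inversion gives $\Pr[z\in Z,\ g(z)=c]\ge p^{-3}-p^{-4}>0$ for every $c\in\mathbb F_p$. □

A *filter* is an acyclic digraph $F$ together with an index set $U$. Each $u\in U$ has its own entrance $\mathrm{in}(u)$ with no entering arc and its own exit $\mathrm{out}(u)$ with no leaving arc. It also has an integer *rank* $\tau(u)\ge0$ and an integer *weight* $w(u)\in[\Lambda]$. A path from $\mathrm{in}(u')$ to $\mathrm{out}(u)$ is *good* if $\tau(u')\le\tau(u)$. For $R\subseteq U$, let $w(R)=\sum_{u\in R}w(u)$.

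**Proposition 3.3** *From $H$ one can construct in polynomial time a filter with the following properties.*

(i) *One can simultaneously send $2W$ units of flow from $\mathrm{in}(u)$ to $\mathrm{out}(u)$ for all $u\in U$, with total load at most $2W$ on each arc. If $H$ is balanced, each of these flows can be taken to consist of $2W$ paths carrying one unit each.*

(ii) *Suppose that $H$ is dense. Consider any family of entrance–exit paths, with repetitions allowed, that has fewer than $r$ paths on each arc. If $m(u)$ is the number of its good paths that end at $\mathrm{out}(u)$, then*
$$\sum_{u\in U}w(u)m(u)\le\tfrac14\,w(U). \tag{4}$$

**Proof.** A *type* is a set $\{(v_1,i_1),\dots,(v_r,i_r)\}$, where $(v_1,\dots,v_r)\in E$ and $i_1,\dots,i_r\in[q]$ are distinct. Let $T$ be the set of types, and let $p$ be the least prime with $p\ge\max(|T|,q^2)$. Put $L_i=p^n\lambda^{q-i}$, with $n$ as in Proposition 3.2. Composing $g$ with a surjection $\mathbb F_p\to T$ assigns a type $\theta(z)$ to every $z\in X$.

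Let $U$ consist of the triples $u=(v,i,\ell)$, where $v\in N$ and $\ell$ is a line of direction $i$. With $M=\sum_jL_j$ and $\sigma_i(z)=\sum_{j\ne i}z_j$, define
$$w(u)=\lambda^{q-i},\qquad \tau(u)=iM-\sigma_i(z)\quad(z\in\ell).$$
Note that $(i-1)M<\tau(u)<iM$.

A *layer* contains node-disjoint arcs $e_z$, one for each $z\in X$. For each $u=(v,i,\ell)$ it also contains a path from $\mathrm{in}(u)$ to $\mathrm{out}(u)$, called the *track* of $u$. This track traverses the arcs $e_z$ with $z\in\ell$ and $(v,i)\in\theta(z)$, in increasing order of $z_i$. It reaches and leaves them by new arcs that belong to no other track. The filter consists of $4W$ layers that share only their entrances and exits.

Each arc $e_z$ lies on exactly $r$ tracks, and these have distinct directions. The points $z$ visited by a path increase coordinatewise, so $F$ is acyclic. Its size is polynomial in that of $H$.

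(i) Send half a unit along every track. Each $e_z$ then has load $r/2\le2W$. If $H$ is balanced, assign $2W$ layers to each color, and send one unit along the track of $(v,i,\ell)$ in every layer that has the color of $v$. Again each $e_z$ has load at most $2W$.

(ii) Consider a good path from $\mathrm{in}(u')$ to $\mathrm{out}(u)$, where $u'$ and $u$ have directions $i'$ and $i$. Then $i'\le i$.

If $i'<i$, then $w(u)\le w(u')/\lambda$. An entrance has $4W$ leaving arcs, so at most $\Gamma$ paths start there. Good paths of this kind therefore contribute at most $\Gamma w(U)/\lambda$ to the left side of (4).

If $i'=i$, we claim that the path is a track. This is clear if it uses no arc $e_z$. Otherwise, its first point lies on the line of $u'$ and its last point lies on the line of $u$. Along the path, $\sigma_i$ never decreases, and it increases strictly whenever the path follows a track of another direction. Since $\tau(u')\le\tau(u)$, this never happens. Only one track of direction $i$ passes through a given $e_z$, which proves the claim.

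Fix a layer, and let $R\subseteq U$ index those of its tracks that occur in the family. We show that $w(R)\le3\rho\,w(U)$. For $z\in X$, let $R_z$ be the set of pairs $(v,i)$ such that $(v,i,\ell)\in R$, where $\ell$ is the line of direction $i$ through $z$. Weights are proportional to the lengths of the lines, so
$$\frac{w(R)}{w(U)}=\mathbb E_z\,\frac{|R_z|}{q|N|}.$$
Suppose that this exceeds $3\rho$. Then $|R_z|\ge2\rho q|N|$ for at least a $\rho$ fraction of the points $z$. For such a point, let $N_z$ be the set of vertices that occur in at least $r$ pairs of $R_z$. We have
$$|R_z|\le q|N_z|+r|N|=q|N_z|+\rho q|N|,$$
so $|N_z|\ge\rho|N|$ and $N_z$ contains an edge. Choosing distinct directions greedily for its $r$ entries gives a type contained in $R_z$.

Consequently, for some type $\theta$, the set $Z=\{z:\theta\subseteq R_z\}$ has density at least $\rho/|T|\ge p^{-2}$. This set is a cylinder intersection. By Proposition 3.2, it contains a point $z$ with $\theta(z)=\theta$. All $r$ tracks through $e_z$ then occur in the family, a contradiction.

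There are $4W$ layers, and each track occurs fewer than $r$ times. Tracks thus contribute at most $3\rho\Gamma w(U)$. The left side of (4) is at most $4\Gamma w(U)/\lambda=w(U)/4$. □

## 4 A lower bound for identical modules

A filter prevents a routing from delivering prescribed demands to prescribed exits. With a single destination, this alone is not enough, because two commodities that fit together can share a module for the rest of their journey. We therefore introduce small and large commodities on opposite sides of a growing triangle, so that the two streams have to pass through each other.

### 4.1 The instance

Let $F$ be the filter obtained from $H$, and put $h=3^{(10+4\Lambda)W}$. A *location* is a vector $\mathbf u=(u_1,\dots,u_h)\in U^h$. A *$j$-fiber* is a set of $|U|$ locations that agree outside coordinate $j$. With $\tau_0=1+\max_u\tau(u)$, define
$$s(\mathbf u)=\frac25+\frac1{10}\sum_{j=1}^h\tau(u_j)\,\tau_0^{\,j-1-h},\qquad t_j(\mathbf u)=1+\sum_{i=1}^jw(u_i).$$
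Then $2/5\le s(\mathbf u)<1/2$, and $t_{j-1}$ is constant on every $j$-fiber. The ranks act as digits in base $\tau_0$, so
$$s(\mathbf v')>s(\mathbf v)\quad\text{whenever } \tau(v'_j)>\tau(v_j)\text{ and } v'_i=v_i \text{ for all } i>j. \tag{5}$$

For each *stage* $j\in[h]$, each location $\mathbf u$ and each pair of positive integers $(\xi,\eta)$ with $\xi+\eta=t_j(\mathbf u)$, create a *test arc* $e_j(\mathbf u,\xi,\eta)$. Write $w=w(u_j)$. The tail of this arc is fed from two sides.

- *Direct side.* If $\xi>w$, an arc joins the head of $e_{j-1}(\mathbf u,\xi-w,\eta)$ to this tail. If $\xi\le w$, the tail is the origin of $W$ *large* commodities of demand $1-s(\mathbf u)$.
- *Filter side.* If $\eta>w$, the tail is the exit of a copy of $F$, as described next. If $\eta\le w$, the tail is the origin of $W$ *small* commodities of demand $s(\mathbf u)$.

There is one copy of $F$ for each $j\ge2$, each $j$-fiber and each pair of positive integers $(\xi,\eta)$ with $\xi+\eta=t_{j-1}$. For every $\mathbf u$ in the fiber, its entrance $\mathrm{in}(u_j)$ is the head of $e_{j-1}(\mathbf u,\xi,\eta)$. Its exit $\mathrm{out}(u_j)$ is the tail of $e_j(\mathbf u,\xi,\eta+w(u_j))$.

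Finally, the heads of all test arcs of stage $h$ are merged into the common destination. Parallel arcs may be subdivided. The network is acyclic, and for fixed $W$ it is built in time polynomial in the size of $H$. All demands lie in $[2/5,3/5]$, so a module holds at most two commodities.

**Proposition 4.1** *The instance satisfies $W_Q\le W$. If $H$ is balanced, then $W^*\le W$.*

**Proof.** Send the large commodities along the direct arcs. Send the small ones through the filters, each using a $1/(2W)$ share of the corresponding flow of Proposition 3.3(i). No commodity changes its location. Every test arc at $\mathbf u$ then carries $W$ whole commodities of demand $s(\mathbf u)$ and $W$ of demand $1-s(\mathbf u)$, which fill $W$ modules. Every direct arc carries $W$ commodities.

On an arc of a filter, $x$ is supported on small commodities and $\sum_kx^k\le2W$. Thus $x$ is a convex combination of incidence vectors of sets of at most $2W$ small commodities, and $(x,W)\in Q$. If $H$ is balanced, we instead give each small commodity one of the paths of Proposition 3.3(i), and obtain a routing. □

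### 4.2 Valid inequalities for routings

Fix any routing that uses at most $W'$ modules per arc. For a test arc, let $b$ be the number of its large commodities. Let $I$ be the number of small commodities minus the number of large commodities that come from its direct side. Define $J$ in the same way for its filter side. In particular, $I=-W$ if $\xi\le w$, and $J=W$ if $\eta\le w$.

If $\eta>w$, let $m$ be the number of commodities that reach the test arc along a good path of the filter. If $\eta\le w$, let $m=W$.

**Proposition 4.2** *Every test arc satisfies*
$$b\le W',\qquad I+J\le2(W'-b),\qquad J\le2(W'-b)+m. \tag{6}$$

**Proof.** The first two inequalities hold because a module contains at most one large commodity and at most two commodities in all. The third is clear if $\eta\le w$, so let $\eta>w$.

Between stages $i-1$ and $i$, only coordinate $i$ of the location of a commodity can change. Hence a large commodity on the direct side of $e_j(\mathbf u,\xi,\eta)$ has its origin at a location $\mathbf v$ with $v_i=u_i$ for all $i\ge j$. A small commodity that arrives along a filter path that is not good has its origin at a location $\mathbf v'$ with $\tau(v'_j)>\tau(u_j)$ and $v'_i=u_i$ for all $i>j$. By (5), $s(\mathbf v')+1-s(\mathbf v)>1$. These two commodities cannot share a module.

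Suppose that $a'$ small and $b'$ large commodities come from the filter. The $b-b'$ large commodities of the direct side occupy distinct modules. The remaining modules, of which there are at most $W'-b+b'$, must hold the other $b'$ large commodities and at least $a'-m$ small ones. Therefore $a'-m+b'\le2(W'-b+b')$. Since $J=a'-b'$, the third inequality follows. □

We will add up the inequalities (6) with multipliers derived from a potential. On the half-plane $\xi+\eta>0$, define
$$\varphi(\xi,\eta)=\begin{cases}-1/\eta, & \text{if } \eta\ge\xi,\\ 1/\xi-4/(\xi+\eta), & \text{if } \eta\le\xi.\end{cases}$$

**Proposition 4.3** *Let $t'$ and $w$ be positive integers, and put $t=t'+w$ and $\gamma=4/t'-4/t$. For positive integers $\xi,\eta$ with $\xi+\eta=t$, let*
$$\Delta_1=\varphi(\xi,\eta)-\varphi(\xi-w,\eta),\qquad \Delta_2=\varphi(\xi,\eta)-\varphi(\xi,\eta-w).$$
*Then $|\varphi(\xi,\eta)|\le3/t$, and*
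$$0\le\Delta_1\le\Delta_2\le\gamma,\qquad \sum_{\xi+\eta=t}(\Delta_2-\Delta_1)\ge\frac{2w}{t'}. \tag{7}$$

**Proof.** The gradient of $\varphi$ is $(0,\eta^{-2})$ where $\eta\ge\xi$. It is $(4(\xi+\eta)^{-2}-\xi^{-2},\,4(\xi+\eta)^{-2})$ where $\eta\le\xi$. Both the values and the gradients agree on the diagonal. Since $\max(\xi,\eta)\ge(\xi+\eta)/2$, we have
$$0\le\partial_\xi\varphi\le\partial_\eta\varphi\le4/(\xi+\eta)^2.$$
Integration gives $\Delta_1\ge0$ and $\Delta_2\le\gamma$. Moreover, $\varphi$ is nondecreasing in $\eta$ when $\xi+\eta$ is fixed. So $\varphi(\xi,\eta)$ lies between $\varphi(t,0)=-3/t$ and $\varphi(0,t)=-1/t$.

For the same reason, $f(z)=\varphi(t'-z,z)$ is nondecreasing on $\mathbb R$. Hence $\Delta_2-\Delta_1=f(\eta)-f(\eta-w)\ge0$. Summing over $\eta=1,\dots,t-1$ gives
$$\sum_{z=t'}^{t-1}f(z)-\sum_{z=1-w}^{0}f(z)\ \ge\ w\big(f(t')-f(0)\big)=\frac{2w}{t'}.\qquad\square$$

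### 4.3 The gap

**Theorem 4.4** *Fix an integer $W\ge2$. Consider acyclic networks with a single destination, modules of capacity 1 and demands in $[2/5,3/5]$.*

(i) *There is such an instance with $W_Q\le W$ and $W^*\ge5W/4$.*

(ii) *It is NP-hard to distinguish such instances with $W^*\le W$ from those with $W^*\ge5W/4$.*

**Proof.** We show that $W^*\ge5W/4$ whenever $H$ is dense. Together with Proposition 4.1, this gives (i) by taking the one-vertex hypergraph, and (ii) by Theorem 3.1.

Suppose that $H$ is dense and that some routing uses at most $W'=\lceil5W/4\rceil-1$ modules per arc. Then
$$0\le4(W'-W)\le W-1. \tag{8}$$
Every arc carries at most $2W'<5W/2\le r$ commodities, so (4) holds in every copy of $F$.

Expectations are taken over a uniformly random location $\mathbf u$. At stage $j$, write
$$w=w(u_j),\qquad t=t_j(\mathbf u),\qquad t'=t_{j-1}(\mathbf u),\qquad \gamma=\frac4{t'}-\frac4t=\frac{4w}{tt'}.$$
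An unlabelled sum runs over the $t-1$ test arcs of stage $j$ at $\mathbf u$. Define
$$\Phi_j=\mathbb E\sum\varphi(\xi,\eta)(I+J),\qquad \Phi_0=0.$$

*Step 1: conservation of flow.* We claim that
$$\Phi_{j-1}=\mathbb E\sum\Big[\varphi(\xi-w,\eta)(I+W)+\varphi(\xi,\eta-w)(J-W)\Big]. \tag{9}$$
The first term vanishes when $\xi\le w$, and the second vanishes when $\eta\le w$. To handle the remaining terms, fix a $j$-fiber and positive integers $\xi',\eta'$ with $\xi'+\eta'=t'$, and let $\mathbf u$ range over the fiber. The commodities on the arcs $e_{j-1}(\mathbf u,\xi',\eta')$ are exactly those on the direct sides of the arcs $e_j(\mathbf u,\xi'+w,\eta')$ and on the filter sides of the arcs $e_j(\mathbf u,\xi',\eta'+w)$. All these sides have coefficient $\varphi(\xi',\eta')$ in (9). There are $|U|$ sides of each kind, so the constants $W$ and $-W$ cancel. This proves (9).

Subtracting (9) from $\Phi_j$ gives
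$$\Phi_j-\Phi_{j-1}=\mathbb E\sum\Big[\Delta_1(I+J)+(\Delta_2-\Delta_1)J-W(\Delta_2-\Delta_1)\Big].$$
By (6) and (7),
$$\Phi_j-\Phi_{j-1}\le\mathbb E\Big[\gamma\sum m\Big]+2\,\mathbb E\Big[\gamma\sum(W'-b)\Big]-2W\,\mathbb E\frac{w}{t'}. \tag{10}$$

*Step 2: good paths.* At each location, at most $\Lambda$ test arcs have $\eta\le w$, and each of them has $m=W$. The other test arcs over a $j$-fiber start at the exits of $t'-1$ copies of $F$. On that fiber, $t'$ is constant and $\gamma\le4w/t'^2$. Applying (4) to each copy, we obtain
$$\mathbb E\Big[\gamma\sum m\Big]\le\Lambda W\,\mathbb E\gamma+\mathbb E\frac{w}{t'}. \tag{11}$$

*Step 3: large commodities.* Let $B_j(\mathbf u)=\sum(W-b)$ and $\beta_j=\mathbb E[B_j/t_j]$, with $B_0=\beta_0=0$. At each location, stage $j$ has $w$ more test arcs than stage $j-1$, and exactly $wW$ large commodities originate there. All earlier large commodities stay within their $j$-fiber between these two stages. Hence $B_j$ and $B_{j-1}$ have the same sum over every $j$-fiber.

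Since $t'$ is constant on the fiber, $\mathbb E[B_j/t']=\beta_{j-1}$. It follows that $\mathbb E[\gamma B_j]=4(\beta_{j-1}-\beta_j)$. Also, $\sum(W'-b)=(W'-W)(t-1)+B_j$ and $\gamma(t-1)\le4w/t'$. Therefore
$$2\,\mathbb E\Big[\gamma\sum(W'-b)\Big]\le8(W'-W)\,\mathbb E\frac w{t'}+8(\beta_{j-1}-\beta_j). \tag{12}$$

*Step 4: summation.* Substitute (11) and (12) into (10). The coefficient of $\mathbb E[w/t']$ is $8(W'-W)+1-2W$, which is at most $-1$ by (8). Since $w/t'\ge\ln(t/t')$, we get
$$\Phi_j-\Phi_{j-1}\le-\mathbb E\ln\frac{t_j}{t_{j-1}}+8(\beta_{j-1}-\beta_j)+4\Lambda W\,\mathbb E\Big[\frac1{t_{j-1}}-\frac1{t_j}\Big].$$
Every term telescopes. As $t_0=1$ and $t_h>h$, summing over $j$ yields
$$\ln h\le-\Phi_h-8\beta_h+4\Lambda W.$$
From $|\varphi|\le3/t$ and $|I+J|\le2W'$ we have $|\Phi_h|\le6W'\le8W$. From $b\le W'$ we have $-8\beta_h\le8(W'-W)\le2W$. Thus $\ln h\le(10+4\Lambda)W$, which contradicts the choice of $h$. □

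**Corollary 4.5** *Let $\alpha<5/4$ and $c$ be constants, and consider directed networks with a single destination and identical modules. The inequality $W^*\le\alpha W_Q+c$ fails for some instance. Unless P = NP, no polynomial-time algorithm always finds a routing with at most $\alpha W^*+c$ modules per arc.*

**Proof.** We may assume $\alpha\ge0$. Apply Theorem 4.4 with $W$ so large that $\alpha W+c<5W/4$. □

The model of [2] has a bidirected graph, arc costs and a limit of $W$ modules per arc. To place our instances in it, give every arc cost 0 and add its reverse with cost 1. Theorem 4.4 then shows that, with these asymmetric costs, the optimum cost cannot be approximated within any factor unless P = NP. This holds even if the algorithm may use up to $\lceil5W/4\rceil-1$ modules per arc.

## 5 Arc-dependent module capacities

Suppose now that the modules of arc $a$ have capacity $C_a\ge\max_kD^k$. Define $BP$ and $Q$ on each arc with its own capacity, and define $W^*$ and $W_Q$ as before. In this setting, the simplest rounding is optimal up to two modules.

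**Theorem 5.1** *Consider directed networks with a single destination and module capacities $C_a\ge\max_kD^k$.*

(i) *A routing with at most $2W_Q+1$ modules per arc can be found in polynomial time.*

(ii) *For every fixed $W\ge2$, some instance has $W_Q\le W$ and $W^*\ge2W-1$, and it is NP-hard to distinguish $W^*\le W$ from $W^*\ge2W-1$. Both statements hold for acyclic networks with demands in $[2/5,1/2)$ and capacities in $[4/5,1]$.*

**Proof.** (i) Find the least integer $W$ for which (1) has a solution with $\sum_kD^kx^k_a\le WC_a$ on all arcs. Then $W\le W_Q$. Theorem 2.1 gives a routing with load at most $(W+1)C_a$ on arc $a$. Start with one module per commodity, and merge two modules as long as their contents fit into one. In the end, any two modules together have load above $C_a$. So there are at most $2W+1$ of them.

(ii) Take the filter $F$ of $H$, put $h=(4W\Lambda)^2+1$, and define locations and $s(\mathbf u)$ as in Section 4.1. For $j=0,\dots,h$ and each location $\mathbf u$, create one arc $e_j(\mathbf u)$ with module capacity $2s(\mathbf u)$. The tail of $e_0(\mathbf u)$ is the origin of $2W$ commodities of demand $s(\mathbf u)$.

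For each $j\in[h]$ and each $j$-fiber, add a copy of $F$ with modules of capacity 1. For $\mathbf u$ in the fiber, its entrance $\mathrm{in}(u_j)$ is the head of $e_{j-1}(\mathbf u)$ and its exit $\mathrm{out}(u_j)$ is the tail of $e_j(\mathbf u)$. Merge the heads of the arcs $e_h(\mathbf u)$ into the destination. As in Proposition 4.1, keeping every commodity at its own location shows that $W_Q\le W$, and that $W^*\le W$ if $H$ is balanced.

Let $H$ be dense, and suppose that a routing uses at most $2W-2$ modules per arc. Every arc then carries at most $4W-4<r$ commodities, so (4) applies. Let $n_j(\mathbf u)$ be the number of commodities on $e_j(\mathbf u)$. By (5), those that arrive along a path that is not good have demand above $s(\mathbf u)$. No two of them share a module, so there are at most $2W-2$ of them. With $\bar w=w(U)/|U|\ge1$, inequality (4) gives
$$\mathbb E[w(u_j)\,n_j]\le\big(2W-2+\tfrac14\big)\bar w\le(2W-1)\bar w,\qquad j\in[h].$$

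Coordinate $j$ of the location of a commodity does not change after stage $j$. Hence $\mathbb E[w(u_j)n_j]=\mathbb E[w(u_j)n_h]$. Furthermore, $\mathbb E\,n_h=2W$ and $0\le n_h\le4W$. The variables $w(u_j)$ are independent, with mean $\bar w$ and variance at most $\Lambda^2$. Averaging over $j$, we find
$$(2W-1)\bar w\ \ge\ \mathbb E\Big[n_h\cdot\frac1h\sum_{j=1}^hw(u_j)\Big]\ \ge\ 2W\bar w-\frac{4W\Lambda}{\sqrt h}\ >\ 2W\bar w-1.$$
This contradicts $\bar w\ge1$, so $W^*\ge2W-1$. The two statements follow as in Theorem 4.4. □

Table 1 collects the bounds. Each lower bound is both an integrality gap for (1)–(2) and an NP-hardness threshold.

**Table 1.** Modules per arc for directed single-source instances with $W_Q\le W$, where $W\ge2$.

| Module capacities | Needed in some instances | Achieved in polynomial time |
|---|---|---|
| Identical | $\lceil5W/4\rceil$ | $3W/2+5$ |
| Arc-dependent, at least the largest demand | $2W-1$ | $2W+1$ |
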